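# The Dimensions of Strongly $l$-modular Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every positive integer $l$, we determine the dimensions in which a strongly $l$-modular lattice, not necessarily even, exists. They are the multiples of a single number $\delta(l)$. If exactly $r$ primes divide $l$ to an odd power, then $\delta(l)=2^{\lfloor r/2\rfloor+1}$, except that $\delta(l)=2^{r/2}$ when $r$ is even and these primes satisfy an explicit condition on their Legendre symbols. By comparison, the standard example $C^{(l)}$ has dimension at least $2^r$. For $r\ge5$, the answer is the same for even lattices.

## I. Introduction

An integral lattice $\Lambda\subset\mathbb R^n$ is *$l$-modular* [8] if it is isometric to $\sqrt l\,\Lambda^*$. Let $m$ be an exact divisor of $l$, meaning that $\gcd(m,l/m)=1$. The partial dual $\Lambda^{*m}=\Lambda^*\cap\frac1m\Lambda$ agrees with $\Lambda^*$ at the primes dividing $m$, and with $\Lambda$ at all other primes. An *$m$-modularity* is a similarity that multiplies norms by $m$ and carries $\Lambda^{*m}$ onto $\Lambda$. An $l$-modular lattice is *strongly $l$-modular* [9], [11] if it has an $m$-modularity for every exact divisor $m$. As in [5] and [11], our lattices need not be even.

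In their work on the secrecy function, Ernvall-Hytönen and Sethuraman [5] propose comparing an $l$-modular lattice with the simplest lattice of the same kind, $D^{(l)}=\mathbb Z\oplus\sqrt l\,\mathbb Z$. They note that $n$ is even when $l$ is not a square, so that a sum of copies of $D^{(l)}$ has the right dimension. Their analysis, however, rests on the theory of Rains and Sloane [11] for strongly modular lattices, whose model is $C^{(l)}=\bigoplus_{d\mid l}\sqrt d\,\mathbb Z$. The two lattices coincide for prime $l$. Once $l$ has two distinct prime factors, $D^{(l)}$ is no longer strongly modular, while the dimension of $C^{(l)}$ at least doubles with each new prime. This raises a question: how small is the simplest strongly $l$-modular lattice, and what replaces the condition that $n$ be even?

The closest earlier work is that of Quebbemann and Rains [10]. They fix $n$ and bound the number of levels of modularities by passing to a finite $2$-subgroup of $O_n(\mathbb R)$. In particular, at most $2\lfloor n/2\rfloor$ primes divide the exact level $l$ of a strongly $l$-modular lattice, and this bound is attained for suitably chosen $l$. They also obtain a second bound, suggested by tensor products of binary lattices. The divisibility $2^r\mid n^2$ proved below is the bound that these tensor products suggest, and we claim no novelty for it or for the passage to $2$-groups. Modular lattices have also been constructed from normalizers of finite matrix groups [7] and from number fields [1], [6].

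We show in this paper that the question has an exact answer for every prescribed level. Let $r$ be the number of primes dividing $l$ to an odd power. The possible dimensions are the multiples of one number $\delta(l)$. It equals $2^{(r+1)/2}$ for odd $r$. For even $r$ it equals $2^{r/2}$ or $2^{r/2+1}$, and we give a necessary and sufficient criterion for the smaller value. Tensor products of binary lattices come close to this only when the primes can be paired off into quadratic residues. If there is no such pair, they need dimension $2^r$.

We also show that even lattices exist in every dimension divisible by both $\delta(l)$ and $8$. Finally, we put the criterion in closed form when the $r$ primes are odd and at most one of them is $3\bmod 4$.

## II. A Lattice of Level 210

We begin with an example in dimension $4$; the lattice $C^{(210)}$ has dimension $16$. Let $\Lambda=\mathbb Z[i]^2$, with inner product $\mathrm{Re}(\bar x^tGy)$, where
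$$G=\begin{pmatrix}10&1-3i\\1+3i&22\end{pmatrix},\qquad \det G=210 .$$
This is an even lattice of determinant $210^2$, and its dual is $G^{-1}\Lambda$. The map $x\mapsto\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\overline{Gx}$ is a $210$-modularity. Now put
$$S_2=(1+i)I,\qquad S_{21}=\begin{pmatrix}1&-2+6i\\-1-3i&-1\end{pmatrix},\qquad S_{30}=\begin{pmatrix}-3+i&6+4i\\3-i&3-i\end{pmatrix}.$$
For $m=2,21,30$, multiplication shows that $\bar S_m^tGS_m=mG$ and $GS_m\equiv0\pmod m$. Hence $\frac1mS_m\Lambda\subset\Lambda^{*m}$, with equality because the determinants agree. So $mS_m^{-1}$ is an $m$-modularity.

The levels of modularities form a group under $a*b=ab/\gcd(a,b)^2$ [11, Theorem 6]. Since $2,21,30,210$ generate all divisors of $210$, the lattice $\Lambda$ is strongly $210$-modular.

The maps $S_{21}$ and $S_{30}$ are self-adjoint and anticommute. Their squares are $21$ and $30$, which are quadratic residues modulo $5$ and $7$ respectively. We will see that such operators are always present when $n^2=2^r$.

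## III. The Possible Dimensions

Write $l=Ns^2$, where $N$ is squarefree with $r$ prime factors. A *residue system* for $N$ assigns to each odd prime $p\mid N$ a positive divisor $m_p$ of $N/p$, in such a way that, for all odd primes $p,q\mid N$,
$$\left(\frac{m_p}{p}\right)=1,\qquad\text{and}\qquad q\mid m_p\iff p\mid m_q .$$
Joining $p$ to $q$ when $q\mid m_p$ gives a graph $\Gamma$ on the odd primes dividing $N$. To any graph $\Gamma$ we attach the quadratic form
$$Q(x)=Q_\Gamma(x)=\sum_{\{p,q\}\in\Gamma}x_px_q$$
over $\mathbb F_2$, with one variable for each vertex. Let $H_{2j}=x_1x_2+\dots+x_{2j-1}x_{2j}$.

We say that $N$ is *split* if $r$ is even and some residue system satisfies one of the following conditions.

- **(S1)** $N$ is odd and $Q\cong H_r$.
- **(S2)** $N$ is even and $Q\cong H_{r-2}+x_{r-1}^2$.
- **(S3)** $N$ is even, $Q\cong H_{r-2}+0\cdot x_{r-1}^2$, and no nonempty subfamily of the $m_p$ has a square as its product.

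Thus $1$ is split. For odd primes $p,q$, the number $pq$ is split exactly when $(p/q)=(q/p)=1$, and $2p$ is split exactly when $(2/p)=1$. Put
$$\delta(l)=\begin{cases}2^{r/2}&\text{if $N$ is split},\\ 2^{\lfloor r/2\rfloor+1}&\text{otherwise.}\end{cases}$$

**Theorem 1.** *A strongly $l$-modular lattice of dimension $n$ exists if and only if $\delta(l)$ divides $n$.*

**Theorem 2.** *An even strongly $l$-modular lattice exists in every dimension divisible by both $\delta(l)$ and $8$. In particular, for $r\ge5$, Theorem 1 also holds for even lattices.*

**Theorem 3.** *Suppose that $N$ is odd, that $r\ge2$ is even, and that at most one prime factor of $N$ is $3\bmod4$. Let $X$ be the graph on the prime factors in which $p$ and $q$ are adjacent when $(p/q)=-1$. Then $N$ is split if and only if $X$ is neither the complete graph nor the star $K_{1,r-1}$.*

Theorem 1 is proved in Sections IV–VI, and Theorems 2 and 3 in the appendices. Some values follow.

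| $l$ | $\dim C^{(l)}$ | $\delta(l)$ | Reason |
|---|---|---|---|
| $14,\ 39$ | 4 | 2 | split |
| $6,\ 15$ | 4 | 4 | not split |
| $30,\ 105,\ 231$ | 8 | 4 | $r=3$ |
| $210$ | 16 | 4 | (S2), with $(m_3,m_5,m_7)=(70,21,30)$ |
| $5\cdot13\cdot17\cdot37$ | 16 | 4 | $X$ is $K_4$ less an edge |
| $5\cdot13\cdot17\cdot43$ | 16 | 8 | $X$ is a star |
| $2310$ | 32 | 8 | $r=5$ |

*Remark 1.* By Theorem 1, copies of one strongly $l$-modular lattice of dimension $\delta(l)$ supply a reference lattice, in the sense of [5], in every possible dimension. For $r\ge3$ we have $\delta(l)<\dim C^{(l)}$, so copies of $C^{(l)}$ do not. In particular, the rational equivalence to $(C^{(l)})^k$ that holds for $l=2$ [5, Theorem 2] fails for some strongly modular lattice at each such level.

We will use a standard description of the following algebras. Let $Q$ be a quadratic form on $\mathbb F_2^j$ with polar form $b$. Let $\mathbb R_Q$ be the real algebra with basis $f_x$, where $f_0=1$, $f_xf_y=\pm f_{x+y}$ and $f_x^2=(-1)^{Q(x)}$. Then $f_xf_y=(-1)^{b(x,y)}f_yf_x$, so the center is spanned by the $f_x$ with $x$ in the radical of $b$. Splitting off planes from $Q$ gives these cases.

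- If $b$ is nondegenerate, $\mathbb R_Q$ is a real matrix algebra when $Q\cong H_j$, and a quaternionic matrix algebra otherwise.
- If the radical is $\{0,k\}$ and $Q(k)=1$, then $Q\cong H_{j-1}+x_j^2$ and $\mathbb R_Q$ is a complex matrix algebra.
- If the radical is $\{0,k\}$ and $Q(k)=0$, then $\mathbb R_Q$ is the product of two copies of the algebra of the form induced on $\mathbb F_2^j/\langle k\rangle$.

## IV. The Group of Modularities

Let $W$ be the group of positive divisors of $N$ under $*$, and let $V$ be a rational vector space. An *$N$-group* on $V$ is a finite $2$-group $P\subset GL(V_{\mathbb R})$ containing $-1$, with a surjective homomorphism $\mu:P\to W$ such that
$$\hat g:=\sqrt{\mu(g)}\,g\in GL(V)\qquad(g\in P).$$
This condition determines $\mu$.

We always give $V$ a positive definite rational form invariant under $P$. One exists by averaging, since $\langle gx,gy\rangle=\langle\hat gx,\hat gy\rangle/\mu(g)$. We call $g$ *skew* if $g^2=-1$. We have
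$$\hat g\,\hat h=\gcd(\mu(g),\mu(h))\,\widehat{gh},\qquad \hat g^{\,t}=\widehat{g^{-1}}. \tag{1}$$
So the $\mathbb Z$-span $\mathcal O$ and the $\mathbb Q$-span $A$ of the $\hat g$ are rings closed under transposition. In particular, $V$ is a semisimple $A$-module. The group $P$ induces an $N$-group on each nonzero submodule.

For a prime $p$, put $\epsilon_p(g)=-1$ if $p\mid\mu(g)$, and $\epsilon_p(g)=1$ otherwise. Let $P^{(p)}=\ker\epsilon_p$, and let $B_p$ be the $\mathbb Z_p$-span of the $\hat g$ with $g\in P^{(p)}$. We write $V_p$, $\mathcal O_p$, $\Lambda_p$ for completions.

For odd $p$, equation (1) shows that $B_p$ is a quotient of a twisted group algebra of a group of order prime to $p$. It is therefore separable [4]. Consequently, *for odd $p$, every torsion-free quotient of $B_p$ is a product of matrix rings over unramified extensions of $\mathbb Z_p$.*

Now let $\Lambda$ be strongly $l$-modular and $V=\Lambda\otimes\mathbb Q$. The maps $\sigma/\sqrt m$, with $m$ an exact divisor of $l$ and $\sigma$ an $m$-modularity, form a finite group [11, Theorem 6]. Sending $\sigma/\sqrt m$ to the squarefree part of $m$ maps this group onto $W$. Any Sylow $2$-subgroup is thus an $N$-group.

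We first prove the bound discussed in the introduction (compare [10]), since we need its case of equality. Let $P_0=\{g:\mu(g)\in\{1,2\}\}$, and let $E$ be its real span.

**Proposition 1.** *Let $P$ be an $N$-group on $U$, where $U$ is a simple $A$-module of dimension $d$. Then $d$ is a power of $2$, the trace vanishes outside $P_0$, and $d^2\ge2^r$. If $d^2=2^r$, then $P$ spans $\mathrm{End}(U_{\mathbb R})$, we have $P\cap E=P_0$, and $\dim E$ is $1$ for odd $N$ and $2$ for even $N$.*

*Proof.* Write $A=M_a(\Delta)$, where $\Delta$ is a division algebra of index $c$ over its center $F$. Then $d=ac^2[F:\mathbb Q]$. The number $ac$ is the degree of an irreducible character $\chi$ of $P$, so it is a power of $2$. The field $F$ is generated by the reduced traces $\sqrt{\mu(g)}\,\chi(g)$, which lie in a field of $2$-power degree. Hence $d$ is a power of $2$.

The trace of $g$ is a rational multiple of $\sqrt{\mu(g)}$, and also a sum of roots of unity of $2$-power order. Odd primes are unramified in the fields generated by such roots, so the trace vanishes unless $g\in P_0$.

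The spans of distinct cosets of $P_0$ are therefore orthogonal for $\mathrm{tr}(xy^t)$. This gives $P\cap E=P_0$ and
$$d^2\ge[P:P_0]\dim E.$$
For odd $N$ the index is $2^r$. For even $N$ it is $2^{r-1}$, and $\dim E\ge2$ because an element with $\mu=2$ is not a scalar. The remaining assertions follow. ∎

**Lemma 2.** *Suppose that $d^2=2^r$ in Proposition 1. For each odd prime $p\mid N$ there is $f_p\in P$ with*
$$f_p\,g\,f_p^{-1}=\epsilon_p(g)\,g\qquad(g\in P). \tag{2}$$

*Proof.* The center of $P$ is $\{\pm1\}$. If $\ker\mu=\{\pm1\}$, the commutator is a nondegenerate pairing on $P/\{\pm1\}\cong W$. It then represents every character, including $\epsilon_p$. This covers $E\cong\mathbb R$ and $E\cong\mathbb R\times\mathbb R$.

If $E\cong\mathbb C$, then $P_0$ is cyclic, with a generator $\zeta$ satisfying $\mu(\zeta)=2$. The scalar $\sqrt2(\zeta+\zeta^{-1})$ is rational, so $\zeta$ has order $4$ or $8$. Order $4$ again gives $\ker\mu=\{\pm1\}$, so assume that the order is $8$.

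The centralizer $P_1$ of $\zeta$ has index $2$ in $P$, and any $\tau\notin P_1$ inverts $\zeta$. The span of $P_1$ is then the full centralizer of $E$, whose center is $E$. Hence the commutator is a nondegenerate $\pm1$-valued pairing on $P_1/P_0$. So some $h\in P_1$ satisfies (2) for all $g\in P_1$.

The commutator $h\tau h^{-1}\tau^{-1}$ lies in $\ker\mu=\langle\zeta^2\rangle$. Replacing $h$ by $\zeta^jh$ multiplies it by $\zeta^{2j}$, so we can make it equal to $\epsilon_p(\tau)$. ∎

**Proposition 3.** *Let $r\ge2$ be even. If there is a strongly $l$-modular lattice $\Lambda$ whose dimension is an odd multiple of $d=2^{r/2}$, then $N$ is split.*

*Proof.* Let $P$ be an $N$-group obtained from $\Lambda$ as above. By Proposition 1, some simple module $U$ of dimension $d$ occurs in $V$ with odd multiplicity $\nu$. Let $V'$ be its isotypic component.

Apply Lemma 2 to the group induced on $U$, which is also the group induced on $V'$, and put $m_p=\mu(f_p)$. Equation (2) shows that $f_p^2=\pm1$, that $p\nmid m_p$, and that $q\mid m_p$ exactly when $f_p$ and $f_q$ anticommute. We claim that
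$$f_p^2=1\qquad\text{and}\qquad\left(\frac{m_p}p\right)=1. \tag{3}$$

Since $v_p(l)$ is odd, elements of $P^{(p)}$ come from modularities of level prime to $p$. So $\Lambda_p$ and $\Lambda_p^*$ are $B_p$-modules. As $U$ is absolutely irreducible, the orthogonal projection onto $V'$ is
$$\pi=\frac d{|P|}\sum_{g\in P_0}\frac{\mathrm{tr}(\hat g|_U)}{\mu(g)}\,\widehat{g^{-1}},$$
which lies in $B_p$. Hence $M=\pi\Lambda_p$ is an orthogonal summand of $\Lambda_p$, with dual $M^*=\pi\Lambda_p^*$.

An element outside $P^{(p)}$ comes from a modularity that commutes with $\pi$ and carries $\Lambda_p^*$ onto $\Lambda_p$. Taking its determinant on $V'$ gives
$$[M^*:M]=p^{\,v_p(l)\,\nu\,d/2}. \tag{4}$$
This is not a power of $p^d$.

Let $\phi=\hat f_p$, so that $\phi^2=\pm m_p$ and $\mathrm{tr}\,\phi=0$. The image of $B_p$ in $\mathrm{End}(U_p)$ spans the centralizer of $\phi$, so it is isomorphic to $M_{d/2}(\mathbb Z_p[\phi])$. If $\phi^2$ were a nonresidue modulo $p$, every simple module over this ring would have order $p^d$, contradicting (4).

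Thus $\mathbb Z_p[\phi]\cong\mathbb Z_p\times\mathbb Z_p$, and $M^*/M$ is the sum of two eigencomponents, each of order a power of $p^{d/2}$. If $f_p$ were skew, the eigenspaces of $\phi$ would be totally isotropic. The discriminant pairing would then put the two components in duality. They would have equal orders, again contradicting (4). This proves (3), so the $m_p$ form a residue system.

The products $f_x=\prod f_p^{x_p}$, taken in a fixed order, satisfy $f_x^2=(-1)^{Q(x)}$. They are linearly independent, because conjugation by $P$ acts on them through distinct characters. They also commute with $E$.

The centralizer of $E$ in $\mathrm{End}(U_{\mathbb R})$ is
$$M_d(\mathbb R),\qquad M_{d/2}(\mathbb C),\qquad\text{or}\qquad M_{d/2}(\mathbb R)\times M_{d/2}(\mathbb R),$$
according as $E$ is $\mathbb R$, $\mathbb C$ or $\mathbb R\times\mathbb R$. In the last case the blocks have equal size, since the trace of an involution with $\mu=2$ lies in $\mathbb Z\cap\sqrt2\,\mathbb Q=0$. By counting dimensions, the $f_x$ form a basis of the centralizer, which is therefore $\mathbb R_Q$. So $Q$ has the shape required in (S1), (S2) or (S3) respectively.

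In the last case, let $k$ span the radical. Then $f_k$ is a nonscalar element of $P\cap E=P_0$, so $\mu(f_k)=2$. If $\prod m_p^{x_p}$ is a square, then $\mu(f_x)=1$. This puts $x$ in the radical and excludes $x=k$, so $x=0$. Thus (S3) holds. ∎

Propositions 1 and 3 show that $\delta(l)$ divides the dimension of every strongly $l$-modular lattice.

## V. From Groups to Lattices

We now reverse the process. Let $N>1$, and let $P$ be an $N$-group on a space $V$ of dimension $n$. Fix $g_0\in P$ with $\mu(g_0)=N$, and put $\sigma=\hat g_0$. For an $\mathcal O$-stable lattice $L$, define
$$L^\#=\sigma L^*.$$
The map $\sigma$ normalizes $\mathcal O$, and $\sigma^2/N$ is a unit of $\mathcal O$. So $\#$ is an inclusion-reversing involution on the $\mathcal O$-stable lattices.

**Lemma 4.** *An $\mathcal O$-stable lattice $L$ with $L^\#=L$ is strongly $N$-modular.*

*Proof.* We have $L=\sigma L^*\subset L^*$, so $L$ is integral and $N$-modular. Let $\mu(g)=m$. By (1), $\hat g$ is a unit of $\mathcal O_p$ when $p\nmid m$, and $\hat g\sigma^{-1}$ is a unit of $\mathcal O_p$ when $p\mid m$. Hence $\hat gL^{*m}=L$ at every prime. ∎

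**Proposition 5.** *Suppose that $A=\mathrm{End}_K(V)$, where $K=\mathbb Q$, or $K=\mathbb Q(\hat z)$ for a central skew element $z\in P$. Suppose that each odd prime $p\mid N$ satisfies one of the following:*

*(a) some $f_p\in P$ satisfies (2), has $f_p^2=1$, and has $\mu(f_p)$ a square modulo $p$;*

*(b) $K\neq\mathbb Q$, $p$ divides $\mu(z)$, and the real span of $P^{(p)}$ is isomorphic to $M_{n/2}(\mathbb R)$.*

*Suppose also that*

*(c) $P$ has a skew element $g$ for which $(\mu(g)N)^{n/2}$ is a square.*

*Then, after the form is multiplied by a positive rational number, $V$ contains an $\mathcal O$-stable lattice $L$ with $L^\#=L$.*

*Proof.* Any $\mathcal O$-stable lattice satisfies $L_p^\#=L_p$ for almost all $p$. Multiplying the form by a $p$-adic unit does not change $\#$ at $p$. It is therefore enough to find a suitable $L_p$ at each remaining prime, after scaling the form by a power of $p$.

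*Odd primes.* We first find a $B_p$-stable subspace $V_+\subset V_p$ such that
$$V_p=V_+\quad\text{if }p\nmid N,\qquad\qquad V_p=V_+\perp\sigma V_+\quad\text{if }p\mid N.$$
We also require that $B_p$ act on $V_+$ as $\mathrm{End}_R(M)$ for some lattice $M$. Here $R$ is $\mathbb Z_p$, or $\mathbb Z_p[\hat z]$ with $p\nmid\mu(z)$. For $p\nmid N$, this follows from the separability of $B_p=\mathcal O_p$.

In case (a), $\hat f_p$ is self-adjoint with eigenvalues in $\mathbb Z_p$, and $\sigma$ exchanges its two eigenspaces. The ring $B_p$ spans the centralizer of $\hat f_p$ in $A\otimes\mathbb Q_p$. If $K\ne\mathbb Q$, equation (2) gives $p\nmid\mu(z)$. We take $V_+$ to be either eigenspace.

In case (b), $B_p\cong M_{n/2}(\mathbb Z_p)$, and we take $V_+$ to be a simple $B_p\otimes\mathbb Q_p$-submodule. Transposition is an involution of orthogonal type on the rational span of the $\hat g$ with $g\in P^{(p)}$, since it becomes a positive involution of $M_{n/2}(\mathbb R)$. The alternating form $\langle x,\hat zy\rangle$ on $V_+$ must therefore vanish. Otherwise it would be nondegenerate, and the involution would be symplectic.

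Also $\hat zV_+\ne V_+$, since otherwise $\hat z$ would act on $V_+$ as a scalar of $\mathbb Q_p$ with square $-\mu(z)$. So $V_p=V_+\perp\hat zV_+$. Finally, $\hat zV_+=\sigma V_+$, because $\hat z^{-1}\sigma$ lies in $B_p\otimes\mathbb Q_p$.

In each case, the $B_p$-lattices in $V_+$ are the multiples of $M$ by fractional ideals of $R$. So the dual of $M$ in $V_+$ is $\mathfrak aM$ for some $\mathfrak a$. Dualizing again gives $\mathfrak a=\bar{\mathfrak a}$. As $R$ is unramified, $\mathfrak a$ is generated by a power of $p$, and we may scale the form so that $M$ is unimodular.

If $p\nmid N$, take $L_p=M$. If $p\mid N$, take $L_p=M\perp\sigma M$. This lattice is stable under $\mathcal O_p=B_p+\sigma B_p$, and
$$L_p^\#=\sigma(M\perp p^{-1}\sigma M)=L_p .$$

*The prime $2$.* We use the familiar device of a maximal invariant lattice (see [2], for instance). By (1), the $\hat g$ with $\mu(g)$ even span an ideal of square zero in $\mathcal O/2\mathcal O$. The other $\hat g$ multiply there like the elements of a $2$-group. Hence the only simple $\mathcal O_2$-module is $\mathbb F_2$, on which $\hat g$ acts as $\mu(g)$.

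Choose an $\mathcal O_2$-lattice $L$ maximal subject to $L\subset L^\#$, and let $T=L^\#/L$. For $g$ as in (c), the product of a Gram matrix with $\hat g$ is skew-symmetric, so its determinant is a square. Thus $\det V\equiv\mu(g)^{n/2}\equiv N^{n/2}$ modulo squares. Since $|T|$ is the $2$-part of $\det L/N^{n/2}$, it is a power of $4$.

The involution $\#$ acts on the submodules $S$ of $T$, with $|S|\,|S^\#|=|T|$. Maximality gives $S\cap S^\#=0$, so $T=S\oplus S^\#$. Hence $T$ is semisimple. It is thus an $\mathbb F_2$-space in which every subspace is a submodule.

Now $S^\#$ is the right orthogonal complement of $S$ for the bilinear form
$$\beta(x,y)=2\langle x,\sigma^{-1}y\rangle\bmod2 .$$
Since $\#$ is an involution, $\beta(x,y)=0$ exactly when $\beta(y,x)=0$. So $\beta$ is symmetric, and $x\mapsto\beta(x,x)$ is linear. By maximality this linear map is injective. Thus $|T|\le2$, and therefore $T=0$. ∎

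## VI. Construction of the Groups

Our groups come from rational algebras of Clifford type. Let $\mathcal D$ have generators $\phi_1,\dots,\phi_{2j}$ and relations
$$\phi_i^2=a_i,\qquad\phi_i\phi_h=(-1)^{b_{ih}}\phi_h\phi_i .$$
Here the $a_i$ are squarefree integers, and $b$ is a nondegenerate alternating form on $\mathbb F_2^{2j}$, with standard basis $e_i$. Write $\phi_x$ for the monomials. Then $\mathcal D$ is the tensor product of the quaternion algebras $(\phi_x^2,\phi_y^2)$, where $(x,y)$ runs over the pairs of a symplectic basis. We write its local invariants as $\pm1$. Their product over all places is $1$.

**Lemma 6.** *Let $p$ be an odd prime. If $p$ divides no $a_h$, then $\mathcal D$ splits at $p$. If, for some $i$, the prime $p$ divides $a_h$ exactly when $b_{ih}=1$, then the invariant of $\mathcal D$ at $p$ is $(a_i/p)$.*

*Proof.* A quaternion algebra whose entries are $p$-adic units splits at $p$. This gives the first assertion. For the second, note that $v_p(\phi_x^2)\equiv b(e_i,x)\pmod 2$, and extend $e_i$ to a symplectic basis. Only the partner of $e_i$ has a square of odd valuation, and its pair contributes $(a_i/p)$. ∎

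We also need an observation on graphs. If $p$ is a leaf of $\Gamma$ attached to $q$, the terms of $Q_\Gamma$ involving $x_p$ or $x_q$ add up to $x_q(x_p+\cdots)$. Therefore
$$Q_\Gamma\cong H_2\perp Q_{\Gamma-p-q}. \tag{5}$$
In particular, a forest on $2j$ vertices with a perfect matching has $Q_\Gamma\cong H_{2j}$.

**Proposition 7.** *If $r$ is odd, there is an $N$-group in dimension $n=2^{(r+1)/2}$ satisfying the hypotheses of Proposition 5.*

*Proof.* Choose a prime $t\mid N$. Take $t=2$ if $N$ is even, and otherwise take $t\equiv1\pmod4$ if possible. Let $\Gamma$ be a forest with a perfect matching on the other $r-1$ primes, and let $m_p$ be the product of the neighbors of $p$. Let $\mathcal D$ have generators $\phi_p$ with $\phi_p^2=m_p$, anticommuting exactly along the edges of $\Gamma$.

Since $Q_\Gamma\cong H_{r-1}$, the algebra $\mathcal D$ splits over $\mathbb R$. By Lemma 6 its invariant is $(m_p/p)$ at a vertex $p$, and $1$ at the other odd primes. By quadratic reciprocity, its invariant at $2$ is
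$$\prod_p\left(\frac{m_p}p\right)=(-1)^\kappa,$$
where $\kappa$ counts the edges with both ends $3\bmod4$.

We look for a splitting field $K=\mathbb Q(\sqrt{-m_0})$. The choice $m_0=N$ works unless $N\equiv7\pmod8$ and $\kappa$ is odd. So suppose that $N\equiv7\pmod 8$, and start with $\Gamma$ a perfect matching. If $\kappa$ is odd, at least two vertices are $3\bmod4$. There are two cases.

- *At least three vertices are $3\bmod4$.* Join two nonadjacent ones. The result is a forest with a perfect matching and with $\kappa$ even, so $m_0=N$ works.
- *Exactly two vertices are $3\bmod4$.* Then $t\equiv3\pmod4$. By the choice of $t$, we have $N=pqt$ with all three primes $3\bmod4$. Name the vertices so that $(q/p)=1$. Then $\mathcal D$ ramifies only at $q$ and $2$. We take $m_0=qt$, so that both primes ramify in $K$.

Now $\mathcal D\otimes K=\mathrm{End}_K(V)$ with $\dim_{\mathbb Q}V=n$. Let $P$ be generated by $z=\sqrt{-m_0}/\sqrt{m_0}$ and the $f_p=\phi_p/\sqrt{m_p}$. The adjacency matrix of $\Gamma$ is invertible modulo $2$, so the $m_p$ generate the divisors of $N/t$. As $t\mid m_0$, the group $P$ is an $N$-group.

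If $t$ is odd, then $P^{(t)}=\{\pm f_x\}$, so (b) holds at $t$. For a vertex $p\mid m_0$, the group $P^{(p)}$ consists of the elements $\pm f_xz^{b(e_p,x)}$. Their squares are given by the quadratic form
$$Q_\Gamma(x)+b(e_p,x)=Q_\Gamma(x+e_p).$$
It has the same polar form and the same number of zeros as $Q_\Gamma$. So it is isomorphic to $H_{r-1}$, and (b) holds at $p$.

The only vertex that may fail to divide $m_0$ is the prime $p$ of the second case above. There $m_p=q$ is a residue, and (a) holds. Finally, (c) holds with $g=z$. ∎

**Proposition 8.** *If $N>1$ is split, there is an $N$-group in dimension $2^{r/2}$ satisfying the hypotheses of Proposition 5.*

*Proof.* Take a residue system satisfying (S1), (S2) or (S3). Take generators $\phi_p$ with $\phi_p^2=m_p$, anticommuting exactly along the edges of its graph.

If $N$ is even, let $k$ span the radical of the polar form of $Q$, and choose $t$ with $k_t=1$. Add a generator $\psi$ with $\psi^2=\pm t$, which anticommutes with $\phi_t$ and commutes with the other $\phi_p$. The enlarged $\mathbb F_2$-space is nondegenerate: it is the orthogonal sum of the old hyperplane $x_t=0$ and the plane corresponding to $\phi_k,\psi$.

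We choose the sign so that the enlarged quadratic form is $H_r$. In case (S2) this is possible because $Q(k)=1$, so the two signs give the two types of plane. In case (S3) we take the plus sign.

For either parity of $N$, the resulting algebra $\mathcal D$ splits over $\mathbb R$. It splits at every odd prime by Lemma 6, and hence also at $2$. So $\mathcal D=\mathrm{End}(V)$ with $\dim V=2^{r/2}$. Put $f_p=\phi_p/\sqrt{m_p}$.

If $N$ is odd, let $P=\langle f_p\rangle$. As before, $\mu$ is onto.

If $N$ is even, put $\tau=\psi/\sqrt t$. Since $k$ lies in the radical, $\mu(f_k)$ is $1$ or $2$.

- If $\mu(f_k)=2$, let $P=\langle f_p,\tau\rangle$.
- If $\mu(f_k)=1$, we are in case (S2), so $f_k$ is rational and skew. Then $\zeta=(1+f_k)/\sqrt2$ has order $8$, commutes with the $f_p$, and is inverted by $\tau$. Let $P=\langle f_p,\tau,\zeta\rangle$. This is a finite $2$-group, and $\mu(\zeta)=2$.

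In both cases the image of $\mu$ contains $2$. The odd parts of the $m_p$ generate the subgroup of index $2$ of the odd divisors whose exponent vectors are orthogonal to $k$. As $t$ lies outside this subgroup, $\mu$ is onto.

Condition (a) holds at every odd $p\mid N$ by construction. If $r\ge4$, any skew element satisfies (c). If $r=2$, the element $f_pf_q$ (for $N=pq$) or $f_p\tau$ (for $N=2p$) is skew and has $\mu=N$. ∎

*Proof of Theorem 1.* Necessity was shown in Section IV. Since we may take orthogonal sums, it remains to construct one lattice of dimension $\delta(l)$.

First let $l=N$. For $N=1$, take $\mathbb Z$. If $r$ is odd or $N>1$ is split, apply Propositions 7, 8 and 5 and Lemma 4.

For any even $r\ge2$, choose $p\mid N$ and take the tensor product of the groups and lattices constructed for $N/p$ and for $p$. This gives an $N$-group in dimension $2^{r/2+1}$, with an $\mathcal O$-stable lattice fixed by $\#$. This settles the nonsplit case.

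Finally, let $l=Ns^2$, and let $\Lambda$ be strongly $N$-modular. An exact divisor of $l$ has the form $m'=ms_1^2$, where $m=\gcd(m',N)$. We have
$$\sqrt{m'}\,(\sqrt s\,\Lambda)^{*m'}=\sqrt s\,\sqrt m\,\Lambda^{*m}\cong\sqrt s\,\Lambda .$$
So $\sqrt s\,\Lambda$ is strongly $l$-modular. ∎

## Appendix A. Proof of Theorem 2

**Lemma 9.** *Let $P$ be an $N$-group generated by skew elements, in dimension $n\equiv0\pmod4$. If $N$ is odd, assume that $V\otimes\mathbb Q_2$ is hyperbolic. If $V$ contains an $\mathcal O$-stable lattice fixed by $\#$, then it contains an even one.*

*Proof.* We alter the lattice only at $2$, by passing to a Kneser neighbor. Let $L$ be its completion at $2$, which we may assume to be odd. The even sublattice $L_0$ has index $2$ and is $\mathcal O_2$-stable. Let $w\in L^*$ satisfy $\langle w,x\rangle\equiv\langle x,x\rangle\pmod2$ for all $x\in L$.

Suppose that $N$ is odd, so that $\#$ is ordinary duality at $2$. Modulo $8$, the norm $\langle w,w\rangle$ is the oddity of the $2$-adic space ([3, Chapter 15], [11, Theorem 7]), which is $0$. So $u=w/2$ has even norm, and $L'=L_0+\mathbb Z_2u$ is even and unimodular.

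Let $g$ be skew. Then $\hat gu-u\in L$, because $L_0^*/L$ is a simple module. This vector has the even norm $(\mu(g)+1)\langle u,u\rangle$, so it lies in $L_0$. As these $\hat g$ generate $\mathcal O_2$, the lattice $L'$ is stable.

Suppose that $N$ is even. Some skew $g$ has $\mu(g)$ even. By the proof of Lemma 4, we may use $\hat g$ in place of $\sigma$ at $2$. Then $M=L_0^\#$ equals $L+\mathbb Z_2u$, where $u=\hat gw/2$.

Take $w$ in the unimodular Jordan component of $L$, which has rank $n/2$. Then $\langle w,w\rangle\equiv n/2\equiv0\pmod2$, so $\langle u,u\rangle\in\mathbb Z_2$. For $x\in L$ we also have
$$2\langle u,x\rangle=\langle w,\hat g^tx\rangle\equiv\mu(g)\langle x,x\rangle\equiv0\pmod2 .$$
Hence $M$ is integral. Its even sublattice $L'$ is stable and contains $L_0$ with index $2$, say $L'=L_0+\mathbb Z_2v$.

The alternating form $\langle x,\hat g^{-1}y\rangle$ is integral on $L_0\times M$, and therefore on $L'\times L'$. So $L'\subset L'^\#$. Equality holds because $L'$ and $L$ have the same volume. ∎

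*Proof of Theorem 2.* By scaling we may assume $l=N$. For $N=1$, use copies of $E_8$. Otherwise choose $P$ and $V$ as follows.

- If $r$ is odd, use Proposition 7. The group is generated by the skew elements $z$ and $zf_p$.
- If $N$ is split and $r\ge6$, use Proposition 8. The vectors on which $H_r$ equals $1$ span $\mathbb F_2^r$, so the group is generated by skew elements. When $\zeta$ is present, apply this to $\langle f_p,\tau\rangle$ and to $\langle f_p,\tau\zeta\rangle$, which have the same relations.
- In the remaining cases, use the tensor product from the proof of Theorem 1. Both factors are generated by skew elements.

In every case, $\dim V=2^j$ divides $\mathrm{lcm}(\delta(N),8)$. We apply Lemma 9 to the orthogonal sum of $n/2^j$ copies of $V$. It remains to check, for odd $N$, that this sum is hyperbolic over $\mathbb Q_2$.

Let $I$ be the fundamental ideal of the Witt ring of $\mathbb Q_2$, and recall that $I^3=0$. If $j=1$, then $V\in I$. If $j=2$, then $V$ has square determinant, so $V\in I^2$.

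If $j\ge3$, then $P$ is nonabelian with commutators $\pm1$, so two skew generators $g,h$ anticommute. Then $V$ is an orthogonal sum of an even number of spaces similar to $\langle1,\mu(g)\rangle\otimes\langle1,\mu(h)\rangle$, so $V\in I^3$.

Since $8\mid n$, the sum of $n/2^j$ copies lies in $I^3$ in each case. ∎

## Appendix B. Proof of Theorem 3

*Proof.* The hypothesis gives $(p/q)=(q/p)$ for all prime factors $p,q$. A residue system is thus a graph $\Gamma$ such that all degrees in $\Gamma\cap X$ are even.

If $X$ is complete, all degrees in $\Gamma$ are even, and $(1,\dots,1)$ lies in the radical of the polar form of $Q_\Gamma$. If $X$ is a star, $\Gamma$ contains none of its edges, so the center is isolated in $\Gamma$. In neither case is $N$ split.

For the converse, call a set of $2j$ vertices *good* if it carries such a graph with $Q_\Gamma\cong H_{2j}$. Disjoint unions of good sets are good. Adjacency below refers to $X$, and a nonadjacent pair is good. For each graph built below, the shape of $Q_\Gamma$ follows from (5).

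Choose as many disjoint nonadjacent pairs as possible. There is at least one, since $X$ is not complete. The remaining vertices form a clique $Y$ of even size, which we may assume nonempty.

Suppose that, in some chosen pair $\{x,y\}$, the vertex $x$ is adjacent to all of $Y$. Take a perfect matching on $Y$, and join $x$ to $y$ and to all of $Y$. This shows that $Y\cup\{x,y\}$ is good, and we are done.

Otherwise both members of every chosen pair have a non-neighbor in $Y$. By maximality, these non-neighbors cannot be chosen distinct. So each pair *misses* exactly one vertex of $Y$, and both its members are adjacent to the rest of $Y$. Three cases remain.

1. *$|Y|\ge4$.* Let $\{x,y\}$ miss $c$. On $Y$, take a path on four vertices having $c$ as an inner vertex, and match the other vertices. Join $x$ to $y$ and to all vertices of odd degree in this forest. Then $Y\cup\{x,y\}$ is good.

2. *$Y=\{c,c'\}$, one pair $\{x,y\}$ misses $c$, and another pair $\{x',y'\}$ misses $c'$.* The vertices $x,x'$ are adjacent, since otherwise $\{x,x'\},\{y,c\},\{y',c'\}$ would give more pairs. The cycle $x,c',c,x'$, together with the edges $xy$ and $x'y'$, shows that these six vertices form a good set.

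3. *$Y=\{c,c'\}$ and every pair misses $c$.* Then $c'$ is adjacent to every other vertex, and $c$ only to $c'$. Since $X$ is not a star, it has an edge $xx'$ between two chosen pairs $\{x,y\}$ and $\{x',y'\}$. The triangle $x,x',c'$, together with the edges $xy$ and $y'c$, shows that these six vertices form a good set.

In each case the unused pairs cover the remaining vertices. So the whole vertex set is good, and (S1) holds. ∎
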